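# On the Memory Needed to Improve on Uniform Random Binning for Slepian–Wolf Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Merhav studied Slepian–Wolf ensembles in which the probability of a bin depends only on its joint type with the source vector. He showed that, apart from degenerate cases, none of them improves on uniform binning in the trade-off between the error exponent and the excess code-length exponent. We determine how far this conclusion extends when the binning distribution has memory. The sources are discrete and memoryless, with a strictly positive joint distribution. The benchmark is uniform binning with the option of leaving some type classes unbinned.

For two encoders, we show that type structure is unnecessary. If bin probabilities are insensitive, in a weak sense, to small changes of the source vector, then almost every code in the ensemble is asymptotically no better than the benchmark, up to an arbitrarily small rate slack. We then consider one encoder with decoder side information and a threshold rate $R<H(X)$. When the binning distribution depends on the joint type of non-overlapping $k$-blocks, there is a sharp transition at $k=(\log n)/R$. If $k$ is smaller by a constant factor, the best trade-off is exactly that of the benchmark. If $k$ is larger by a constant factor, the benchmark is beaten whenever some code with a smaller threshold rate beats it. If, moreover, the excess code-length probability is only required to vanish, the error exponent jumps to the optimum over all codes, for all but countably many $R$.

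**Index Terms:** Slepian–Wolf coding, random binning, error exponent, excess code-length exponent, alphabet extension, random interleaving.

## 1 Introduction

In the classical ensemble of Slepian–Wolf (S–W) codes [1], each source vector receives an independent, uniformly distributed bin. Variable-rate ensembles [2] let the number of bins depend on the type of the vector, but the draw remains uniform. Merhav [3] asked whether uniformity costs anything. He represented the bin of a source vector $\boldsymbol x$ by another $n$-vector $\boldsymbol u$, drawn from a *random binning channel* (RBC) $A(\boldsymbol u|\boldsymbol x)$ that depends only on the joint type of the two vectors. Such a bin can be correlated with the source and act as additional side information. Theorem 1 of [3] shows that, degenerate cases aside, this does not improve the trade-off between the error exponent and the excess code-length exponent.

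Some restriction on $A$ is essential. Every deterministic code is a channel, and expurgated codes can outperform random binning at high rates [4], [5]. Somewhere between dependence on the joint type and arbitrary dependence, the theorem must fail. Our purpose is to locate that point.

Alphabet extension gives a natural scale for doing so. We say that an RBC has *order $k$* if it depends only on the joint type of the non-overlapping $k$-blocks of $(\boldsymbol x,\boldsymbol u)$. Order 1 is the class of [3], and order $n$ imposes no restriction. The method of types applies to the extended alphabets only while $(|\mathcal X||\mathcal U|)^k$ is smaller than about $n$, where $\mathcal X$ and $\mathcal U$ are the source and bin alphabets. The actual transition occurs later, and its location does not depend on these alphabets.

We assume throughout that the joint source distribution is strictly positive. One degenerate choice is then still available, namely $\boldsymbol u=\boldsymbol x$ on selected type classes, so we include it in the benchmark. This gives the *semi-deterministic* (SD) ensemble. Its fixed-rate exponent appears in Oohama and Han [6], and Kelly and Wagner [7] improved that exponent for sources with zeros. For a single encoder, Tamir and Merhav [8] derived its variable-rate exponent and proved that a typical code has the same exponent as the ensemble average.

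Our results are the following.

1. **A converse without type structure (Theorem 1).** Suppose that a typical source vector with a short bin can be changed in $o(n)$ positions without an exponential drop in the probability of that bin. If both encoders have this property, almost every code they produce is asymptotically dominated by an SD ensemble, up to an arbitrarily small rate slack. This extends Theorem 1 of [3] and the typical-code conclusion of [8] to a much larger class. It is a binning counterpart of Gallager's result that the random coding bound is tight for the average channel code [9].

2. **A sharp threshold (Theorem 2).** For one encoder with decoder side information and threshold rate $R<H(X)$, order $k\le(1-\epsilon)(\log n)/R$ gives no gain over order 1. At order $k\ge(1+\epsilon)(\log n)/R$, any code of smaller threshold rate can be imitated outside an exponentially unlikely set, with an arbitrarily small loss in error exponent. The resulting jump in the exponent can be by an arbitrarily large factor, already for binary sources.

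The construction covers type classes by permuted copies of one good bin, an idea due to Ahlswede and to Ahlswede and Dueck [10]. The difficulty is that the family of copies must be closed under all permutations of the blocks, which appears to cost rate. We avoid this cost by showing that *any* sufficiently small constant-composition code, once randomly interleaved, can be list-decoded from the unordered collection of its blocks (Lemma 3). The size condition matches the capacity expression for the noiseless shuffling channel of DNA storage [11], [12]. In those works the code is designed for the channel, whereas here it is given in advance.

Section 2 fixes the notation and Section 3 defines the problem. Section 4 presents the converse and Section 5 the threshold. The proofs are in Section 6.

## 2 Notation Conventions

Random variables are denoted by capital letters, their values by lower case letters, and their alphabets by calligraphic letters. Vectors of length $n$ are in bold face. Logarithms are to the base 2. We write $[t]_+=\max\{t,0\}$, $h$ for the binary entropy function, and $d$ for Hamming distance. We also set
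$$q=|\mathcal X|,\qquad \tau(\delta)=h(\delta)+\delta\log q .$$
For $\delta\le1/2$, a Hamming ball of radius $n\delta$ in $\mathcal X^n$ has at most $2^{n\tau(\delta)}$ elements.

Entropies under a distribution $Q$ are written $H(Q)$, $H_Q(X|Y)$, and so on. The Kullback–Leibler divergence is $D(Q\|P)$. The class of a type $Q$ is $\mathcal T(Q)$, and the type class containing $\boldsymbol x$ is $\mathcal T(\boldsymbol x)$. Empirical entropies are written $\hat H(\boldsymbol x)$ and $\hat H(\boldsymbol x|\boldsymbol y)$. We use the standard estimates of the method of types [13] without further comment.

When $n=mk$, a vector is also viewed as a string of $m$ consecutive blocks of length $k$. The entropy of the empirical distribution of these blocks is $\hat H_k(\boldsymbol x)$. By subadditivity and concavity, $\hat H_k(\boldsymbol x)\le k\hat H(\boldsymbol x)$. The letter $\sigma$ denotes a permutation of the $n$ coordinates, and $\pi$ a permutation of the $m$ blocks. The *orbit* $\mathcal O(\boldsymbol x)$ is the set of all vectors $\pi\boldsymbol x$.

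All $o(\cdot)$ terms are uniform in the types involved.

## 3 Problem Setting and Objectives

Let $(\boldsymbol X,\boldsymbol Y)$ consist of $n$ independent copies of a finite-alphabet pair with distribution $P=P_{XY}$, where
$$p_0=\min_{x,y}P_{XY}(x,y)>0 .$$
The bin alphabets $\mathcal U$ and $\mathcal V$ are arbitrary finite sets that do not depend on $n$. From now on, an RBC is any conditional distribution $A(\boldsymbol u|\boldsymbol x)$, or more precisely a sequence of them indexed by $n$. Given two RBCs, the bins $f(\boldsymbol x)\sim A(\cdot|\boldsymbol x)$ and $g(\boldsymbol y)\sim B(\cdot|\boldsymbol y)$ are drawn independently for all $\boldsymbol x$ and $\boldsymbol y$. We denote by $P_{\rm err}(f,g)$ the error probability of MAP decoding of $(\boldsymbol X,\boldsymbol Y)$ from the two bins.

As in [3], a bin $\boldsymbol u$ is described by about $n\hat H(\boldsymbol u)$ bits. We call it *$R$-short* if $\hat H(\boldsymbol u)<R$. There are at most $(n+1)^{|\mathcal U|}2^{nR}$ such bins. For threshold rates $R_X,R_Y>0$, the excess code-length probability of [3] is
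$$P_{\rm ecl}(f,g;R_X,R_Y)=\Pr\{\hat H(f(\boldsymbol X))\ge R_X,\ \hat H(g(\boldsymbol Y))\ge R_Y\}.$$
A bar over either probability denotes its ensemble average.

An RBC has *order $k$*, where $k=k_n$ divides $n$, if
$$A(\pi\boldsymbol u|\pi\boldsymbol x)=A(\boldsymbol u|\boldsymbol x)\quad\text{for all }\boldsymbol u,\boldsymbol x\text{ and all block permutations }\pi. \tag{1}$$
This is equivalent to dependence on the joint type of the blocks alone. All limits are taken along a fixed infinite set of lengths $n$ on which $k_n$ is defined.

An *SD ensemble* of rate $R_X$ is specified by a set $\mathcal B_X$ of types, which may depend on $n$. Take an alphabet disjoint from $\mathcal X$ with more than $2^{R_X}$ letters. It has $2^{n(R_X+o(1))}$ vectors that are $R_X$-short. If the type of $\boldsymbol x$ is in $\mathcal B_X$, its bin is drawn uniformly among these vectors. Otherwise $\boldsymbol x$ is sent *verbatim*, meaning $f(\boldsymbol x)=\boldsymbol x$. This is an RBC of order 1, and hence of every order.

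For a joint type $Q$, define
$$\begin{aligned}
e_1(Q)&=D(Q\|P)+[R_X-H_Q(X|Y)]_+,\\
e_2(Q)&=D(Q\|P)+[R_Y-H_Q(Y|X)]_+,\\
e_3(Q)&=D(Q\|P)+[R_X+R_Y-H_Q(X,Y)]_+ .
\end{aligned}$$
A pair of SD ensembles, whose performance we mark by a circle, satisfies
$$\bar P^\circ_{\rm err}\le 2^{o(n)}\Bigg[\sum_{Q:\,Q_X\in\mathcal B_X}2^{-ne_1(Q)}+\sum_{Q:\,Q_Y\in\mathcal B_Y}2^{-ne_2(Q)}+\sum_{Q:\,Q_X\in\mathcal B_X,\,Q_Y\in\mathcal B_Y}2^{-ne_3(Q)}\Bigg]. \tag{2}$$
This is the usual truncated union bound for the decoder that minimizes the joint empirical entropy. Up to polynomial factors, a pair of type $Q$ has at most $2^{nH_Q(X|Y)}$ competitors that differ from it only in $\boldsymbol x$, at most $2^{nH_Q(Y|X)}$ that differ only in $\boldsymbol y$, and at most $2^{nH_Q(X,Y)}$ that differ in both. A vector sent verbatim shares its bin with no other vector.

Our objective is to find out which RBCs can do better than SD ensembles.

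## 4 Asymptotic Optimality of Uniform Binning among Locally Flat RBCs

Given a sequence $\delta_n\to0$, we call $\boldsymbol x'\ne\boldsymbol x$ a *twin of $\boldsymbol x$ at $\boldsymbol u$* if
$$d(\boldsymbol x,\boldsymbol x')\le n\delta_n\qquad\text{and}\qquad A(\boldsymbol u|\boldsymbol x')\ge2^{-n\delta_n}A(\boldsymbol u|\boldsymbol x).$$
Let $\Pr_{Q_X}$ refer to $\boldsymbol X$ uniform on $\mathcal T(Q_X)$ and $\boldsymbol U\sim A(\cdot|\boldsymbol X)$. We say that $A$ is *locally flat at rate $R$* if there is a sequence $\delta_n\to0$ such that, for every $\epsilon>0$,
$$\max_{Q_X:\,H(Q_X)\ge R+\epsilon}\ {\Pr}_{Q_X}\{\boldsymbol U\text{ is $R$-short and }\boldsymbol X\text{ has no twin at }\boldsymbol U\}\to0 .$$
An empty maximum is read as zero. Only one twin is required, and no symmetry is assumed. The following lemma gives three sufficient conditions.

**Lemma 1.** *An RBC is locally flat at rate $R>0$ in each of the following cases.*

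1. *It has order $k_n$ with $\limsup k_n/\log n<1/R$. It suffices that (1) hold up to a uniform factor of $2^{o(n)}$.*
2. *It depends only on the empirical distribution of the sliding windows of length $k_n=o(\log n)$ of $(\boldsymbol x,\boldsymbol u)$.*
3. *Changing one symbol of $\boldsymbol x$ changes $A(\boldsymbol u|\boldsymbol x)$ by at most a uniform factor of $2^{o(n)}$.*

Case 1, with $k=1$, contains the RBCs of [3]. Case 3 contains every finite-state channel with positive transition probabilities.

Define $s_A(Q_X)=\Pr_{Q_X}\{\boldsymbol U\text{ is }R_X\text{-short}\}$, and define $s_B(Q_Y)$ in the same way. The next lemma says that the terms of (2) are unavoidable whenever a large type class often receives short bins.

**Lemma 2.** *Let $A$ be locally flat at rate $R_X$, and let $\epsilon>0$. Let $Q$ be a joint type with $H_Q(X)\ge R_X+\epsilon$ and $s_A(Q_X)\ge1/3$. Each of the following holds with probability at least $1-2^{-n(\epsilon-o(1))}$ over the draw of the code.*

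1. *The error probability is at least $2^{-n(e_1(Q)+o(1))}$, even if the decoder is given $\boldsymbol Y$.*
2. *If also $H_Q(Y)\ge R_Y+\epsilon$ and $s_B(Q_Y)\ge1/3$, then $P_{\rm err}(f,g)\ge2^{-n(e_3(Q)+o(1))}$.*

Under a general RBC, the code length may vary within a type class. The next theorem shows that this freedom does not help either.

**Theorem 1.** *Let $P_{XY}$ be strictly positive, and let $A$ and $B$ be locally flat at rates $R_X$ and $R_Y$, respectively. For every $\epsilon>0$ there is a pair of SD ensembles with the following property. With probability at least $1-2^{-n(\epsilon-o(1))}$, a code $(f,g)$ drawn from $(A,B)$ satisfies both*
$$P_{\rm ecl}(f,g;R_X,R_Y)\ge\tfrac15\,\bar P^\circ_{\rm ecl}(R_X+\epsilon,R_Y+\epsilon)$$
*and*
$$P_{\rm err}(f,g)\ge2^{-o(n)}\,\bar P^\circ_{\rm err}.$$

Since the bound applies to almost every code, it cannot be escaped by discarding a few bad members of the ensemble.

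## 5 Using Random Binning Channels with Memory

We now show that the constant $1/R$ in Lemma 1 is the best possible. As in Section 5 of [3], we let $\boldsymbol Y$ be available at the decoder. There is then one threshold rate $R$, and the excess code-length event is $\{\hat H(f(\boldsymbol X))\ge R\}$.

A sequence of codes or ensembles *meets level* $E\in[0,\infty]$ if its excess code-length probability tends to zero and $\liminf[-\frac1n\log P_{\rm ecl}]\ge E$. Thus level 0 asks only that this probability vanish. The error exponent of the sequence is $\liminf[-\frac1n\log P_{\rm err}]$. For ensembles, both probabilities are averaged. We compare three quantities.

* $\mathbf E_k(R,E)$ is the supremum of the error exponents of order-$k_n$ RBCs that meet level $E$, over all finite bin alphabets.
* $\mathbf E_{\rm sd}(R,E)$ is the single-letter expression (compare [8, eq. (24)])
$$\mathbf E_{\rm sd}(R,E)=\min_{Q:\ D(Q_X\|P_X)\le E,\ H_Q(X)\ge R}\big\{D(Q\|P)+[R-H_Q(X|Y)]_+\big\}. \tag{3}$$
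* $\mathbf E_{\rm opt}(R,E)$ is the supremum of the error exponents of *all* code sequences that have some threshold rate $\rho<R$ and meet level $E$. Here a code is any partition of $\mathcal X^n$ into bins, at most $2^{n\rho}$ of which are declared short. The excess code-length event is that the bin of $\boldsymbol X$ is not short.

The function $\mathbf E_{\rm opt}$ is non-decreasing in $R$. Its value is not known in general, and we will not need it.

**Theorem 2.** *Let $P_{XY}$ be strictly positive, let $0<R<H(X)$, and suppose that $k_n/\log n\to\kappa\in[0,\infty]$.*

1. *If $\kappa<1/R$, then $\mathbf E_k(R,E)=\mathbf E_{\rm sd}(R,E)$ for every $E\in[0,\infty]$.*

2. *If $\kappa>1/R$, then the following hold.*

   *(a) At level zero,*
   $$\mathbf E_{\rm opt}(R,0)\le\mathbf E_k(R,0)\le\lim_{R'\downarrow R}\mathbf E_{\rm opt}(R',0).$$
   *In particular, $\mathbf E_k(R,0)=\mathbf E_{\rm opt}(R,0)$ for all but countably many such $R$.*

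   *(b) For every $E\in[0,\infty]$, if $\mathbf E_{\rm opt}(R,E)>\mathbf E_{\rm sd}(R,E)$, then $\mathbf E_k(R,E)>\mathbf E_{\rm sd}(R,E)$.*

   *(c) For every $E\in[0,\infty]$, $\mathbf E_k(R,E)\ge\mathbf E_{\rm opt}(R-1/\kappa,E)$.*

At level zero, therefore, the exponent does not improve gradually with the order. It stays at the value of uniform binning and then jumps to the optimum. For $E>0$ and finite $\kappa$, the theorem locates the onset of the gain but does not determine its size. The boundary case $\kappa=1/R$ is not treated.

**Example.** Let $X$ be a fair bit and let $Y$ be its output through a binary symmetric channel with crossover probability $p<1/2$. Put $\zeta=2\sqrt{p(1-p)}$. By convexity, the minimizer in (3) can be taken symmetric, which gives
$$\mathbf E_{\rm sd}(R,E)=R-\log(1+\zeta)\qquad\text{for } h\Big(\tfrac{\sqrt p}{\sqrt p+\sqrt{1-p}}\Big)\le R<1 .$$
Linear codes attain the expurgated exponent of this channel [14]. Using their cosets as bins gives
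$$\mathbf E_{\rm opt}(R,E)\ge h^{-1}(R)\log(1/\zeta)\qquad\text{when } h^{-1}(R)>\zeta/(1+\zeta).$$
Take $p=10^{-3}$ and $R=0.9$. Then $\mathbf E_k(R,0)=0.811\ldots$ for every $\kappa<10/9$, while $\mathbf E_k(R,0)>1.258$ for every $\kappa>10/9$. For fixed $R$, the ratio between the exponents on the two sides of the threshold tends to infinity as $p\to0$.

Part (c) is the easy part of the theorem. One permutes the blocks at random before encoding and includes the permutation in the bin. This costs about
$$\beta_n=\frac{\log m}{k}$$
bits per symbol, and $\limsup\beta_n\le1/\kappa$. Near the threshold, that is nearly the entire rate. For (a) and (b), the bits that describe the permutation must also carry useful information about the source. The following lemma makes this possible.

**Lemma 3.** *Let $k_n\to\infty$ and $\epsilon>0$. The following holds for all sufficiently large $n$, every type $Q$ on $\mathcal X$, and every non-empty $\mathcal C\subseteq\mathcal T(Q)$ with $|\mathcal C|\le2^{n(H(Q)-\beta_n)}$. If $\boldsymbol X$ is uniform on $\mathcal C$ and $\sigma$ is an independent uniform permutation of the coordinates, then with probability at least $1/2$,*
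$$|\sigma\mathcal C\cap\mathcal O(\sigma\boldsymbol X)|\le2^{n\epsilon}\qquad\text{and}\qquad|\mathcal O(\sigma\boldsymbol X)|\ge2^{n(\beta_n-\epsilon)}. \tag{4}$$

No distance property of $\mathcal C$ is assumed.

## 6 Proofs

We use four standard facts. The first three can be found in [15].

* **Harris's inequality.** Decreasing events of independent binary variables are positively correlated.
* **The Efron–Stein inequality.** If $Z$ is a function of independent variables, and $Z_i$ is a function of all of them except the $i$-th, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$.
* **Marton's inequality** [16]. A distribution $\nu$ on $\{0,1\}^n$ can be coupled with a product distribution $\mu$ at expected Hamming distance at most $\sqrt{nD(\nu\|\mu)/2}$.
* **Blowing up in a type class.** Let $\mathcal G$ contain at least $1/8$ of $\mathcal T(Q)$, and let $\delta\ge n^{-1/3}$. For large $n$, at most a fraction $2^{-n\delta^2}$ of $\mathcal T(Q)$ lies at distance more than $n\delta$ from $\mathcal G$.

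To obtain the last fact, apply the bounded differences inequality to $d(\cdot,\mathcal G)$ under $Q^n$. Since $Q^n(\mathcal G)$ is at least inverse polynomial, the mean distance is $O(\sqrt{n\log n})$. The probability of a distance above $n\delta$ is then at most $e^{-(2-o(1))n\delta^2}$. Conditioning on $\mathcal T(Q)$ costs a polynomial factor.

### 6.1 Proof of Lemma 1

In case 3, changing any one symbol gives a twin. For the other cases, fix $\epsilon>0$ and a type $Q$ with $H(Q)\ge R+\epsilon$.

*Case 1.* Decreasing $\epsilon$ if necessary, we may assume that $\log m\ge k(R+\epsilon)$ for large $n$. Suppose that $\boldsymbol u$ has equal blocks in two positions where $\boldsymbol x$ has different blocks. Exchanging those blocks of $\boldsymbol x$ gives a twin, at distance at most $2k=O(\log n)$. Hence, if $\boldsymbol x$ has no twin at $\boldsymbol u$, each block of $\boldsymbol x$ is a fixed function of the corresponding block of $\boldsymbol u$. If $\boldsymbol u$ is also $R$-short, then
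$$\hat H_k(\boldsymbol x)\le\hat H_k(\boldsymbol u)\le kR .$$
It suffices to show that a vanishing fraction of $\mathcal T(Q)$ satisfies $\hat H_k(\boldsymbol x)\le kR$.

Let $k_0$ be a large constant. If $k\le k_0$, there are at most $(n+1)^{q^{k_0}}2^{nR}$ such vectors, and the claim follows.

Now let $k>k_0$ and $\hat H_k(\boldsymbol x)\le kR$. Let $G\subseteq\mathcal X^k$ be the set of blocks whose relative frequency in $\boldsymbol x$ is at least $2^{-k(R+\epsilon/2)}$. By Markov's inequality, a fraction at least $\theta=\epsilon/(2R+\epsilon)$ of the blocks of $\boldsymbol x$ lie in $G$. Also,
$$|G|\le2^{k(R+\epsilon/2)}\le m2^{-k\epsilon/2}.$$
Any fixed set $G$ of at most $2^{k(R+\epsilon/2)}$ blocks satisfies
$$Q^k(G)\le2^{-k\epsilon/4}+Q^k\{b:\ -\log Q^k(b)<k(H(Q)-\epsilon/4)\}\le2^{-ck}$$
for some $c=c(\epsilon,q)>0$, provided that $k_0$ is large. The last step is the Chernoff bound for the lower tail of a sum of non-negative variables. It is uniform in $Q$ because $\mathbb E_Q\log^2Q(X)$ is bounded on the simplex.

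There are at most $(2q)^{n2^{-k\epsilon/2}}$ choices of $G$, and at most $2^m$ choices of the block positions that fall in it. Therefore
$$Q^n\{\hat H_k(\boldsymbol X)\le kR\}\le(2q)^{n2^{-k\epsilon/2}}\,2^{n/k}\,2^{-c\theta n}\le2^{-c\theta n/2}$$
when $k_0$ is large enough. Conditioning on $\mathcal T(Q)$ costs only a polynomial factor.

*Case 2.* Let $\ell=\lceil\sqrt{k\log n}\,\rceil$, so that $k=o(\ell)$ and $\ell=o(\log n)$. Cut the coordinates into segments of length $\ell$ and a remainder. In each segment of $\boldsymbol x$, call the first and last $k$ symbols the margins, and the rest the interior.

Suppose that two segments have the same $\boldsymbol u$-part and the same margins, but different interiors. Exchanging the interiors preserves the window counts, because every window that meets an interior lies inside its segment. This gives a twin.

Thus a vector with no twin at some $R$-short $\boldsymbol u$ is determined by three items: the bin $\boldsymbol u$, the $o(n)$ symbols of the margins and remainder, and a table giving the interior as a function of the $\boldsymbol u$-part and the margins. The table has $|\mathcal U|^\ell q^{2k}=n^{o(1)}$ entries of length at most $\ell$. There are consequently at most $2^{n(R+o(1))}$ such vectors, a vanishing fraction of $\mathcal T(Q)$. ∎

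### 6.2 Proof of Lemma 2

We treat both parts together. For part 1, put $g(\boldsymbol y)=\boldsymbol y$, regard the members of $\mathcal T(Q_Y)$ as the short bins of $g$, and set $R_Y=H_Q(Y)$. Then $e_3(Q)$ coincides with $e_1(Q)$. In both parts, the number of pairs of short bins is $M\le2^{n(R_X+R_Y+o(1))}$. We may assume that $\delta_n\ge n^{-1/3}$, and we put $\eta=2^{-n\delta_n}$.

For $j=1,2$, let $\Omega_j$ be the set of pairs $(\boldsymbol x,\boldsymbol y)$ whose components lie within distance $jn\delta_n$ of the respective components of some pair in $\mathcal T(Q)$. Let $N_{\boldsymbol{uv}}$ be the number of pairs in $\Omega_2$ that are mapped to $(\boldsymbol u,\boldsymbol v)$, and let
$$Z=\sum_{\boldsymbol u,\boldsymbol v}[N_{\boldsymbol{uv}}-1]_+ .$$
Every decoder fails on at least $Z$ members of $\Omega_2$. Its error probability is therefore at least
$$Z\cdot p_0^{4n\delta_n}\,2^{-n(H_Q(X,Y)+D(Q\|P))}. \tag{5}$$

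*Step 1: many pairs have short bins and twins.* Let $a(\boldsymbol x)$ be the probability that $f(\boldsymbol x)$ is short and that $\boldsymbol x$ has a twin at $f(\boldsymbol x)$. Let $b(\boldsymbol y)$ be the probability that $g(\boldsymbol y)$ is short. For large $n$, both functions have average at least $1/4$ over the respective type classes. Hence the sets
$$\mathcal G=\{\boldsymbol x\in\mathcal T(Q_X):a(\boldsymbol x)\ge\tfrac18\},\qquad\mathcal G'=\{\boldsymbol y\in\mathcal T(Q_Y):b(\boldsymbol y)\ge\tfrac18\}$$
contain at least $1/8$ of those classes. By blowing up, at least half of the pairs in $\mathcal T(Q)$ have their components within distance $n\delta_n$ of $\mathcal G$ and $\mathcal G'$. Balls of this radius have $2^{o(n)}$ elements. Thus $\Omega_0=\Omega_1\cap(\mathcal G\times\mathcal G')$ has at least $2^{-o(n)}|\mathcal T(Q)|$ elements, and
$$S=\sum_{(\boldsymbol x,\boldsymbol y)\in\Omega_0}a(\boldsymbol x)b(\boldsymbol y)\ge2^{n(H_Q(X,Y)-o(1))}.$$

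*Step 2: the mean of $Z$.* Fix a pair $(\boldsymbol u,\boldsymbol v)$ of short bins. For $\omega=(\boldsymbol x,\boldsymbol y)\in\Omega_2$, put $p_\omega=A(\boldsymbol u|\boldsymbol x)B(\boldsymbol v|\boldsymbol y)$. Apply Harris's inequality to the indicators of the events $\{f(\boldsymbol x)=\boldsymbol u\}$ and $\{g(\boldsymbol y)=\boldsymbol v\}$. It gives
$$\begin{aligned}
\mathbb E[N_{\boldsymbol{uv}}-1]_+&=\sum_\omega p_\omega-1+\Pr\{N_{\boldsymbol{uv}}=0\}\\
&\ge\sum_\omega p_\omega-1+\prod_\omega(1-p_\omega)=\mathbb E[N-1]_+ ,
\end{aligned}$$
where $N=\sum_\omega I_\omega$ is a sum of independent Bernoulli($p_\omega$) variables.

Call $\omega=(\boldsymbol x,\boldsymbol y)$ *marked* if $\omega\in\Omega_0$ and $\boldsymbol x$ has a twin $\boldsymbol x'$ at $\boldsymbol u$. Let $\mu=\mu_{\boldsymbol{uv}}$ be the sum of $p_\omega$ over marked pairs. For a marked pair we have $(\boldsymbol x',\boldsymbol y)\in\Omega_2$, so
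$$\sum_{\omega'\ne\omega}p_{\omega'}\ge\max\{\mu-p_\omega,\ \eta p_\omega\}\ge\eta\mu/2 .$$
Now use $[N-1]_+\ge\frac12\sum_\omega I_\omega\mathbf 1\{N-I_\omega\ge1\}$ and $1-e^{-s}\ge s/(1+s)$. We obtain
$$\mathbb E[N-1]_+\ge\frac\mu2\cdot\frac{\eta\mu/2}{1+\eta\mu/2}\ge\frac\eta4\cdot\frac{\mu^2}{1+\mu}.$$
The last expression is convex in $\mu$, and the $M$ numbers $\mu_{\boldsymbol{uv}}$ sum to $S$. With $t=[R_X+R_Y-H_Q(X,Y)]_+$, Jensen's inequality yields
$$\mathbb EZ\ge\frac\eta4\cdot\frac{S^2}{M+S}\ge2^{n(H_Q(X,Y)-t-o(1))}. \tag{6}$$

*Step 3: concentration.* Let $Z_{\boldsymbol x}$ be the value of $Z$ after all pairs with first component $\boldsymbol x$ are deleted from $\Omega_2$. It does not depend on $f(\boldsymbol x)$. Let $c_{\boldsymbol x}$ be the number of deleted pairs that shared their pair of bins with another member of $\Omega_2$. Then
$$0\le Z-Z_{\boldsymbol x}\le c_{\boldsymbol x}\le2^{n(H_Q(Y|X)+o(1))},\qquad\sum_{\boldsymbol x}c_{\boldsymbol x}\le2Z .$$
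The same argument applies to the second component. The Efron–Stein inequality and (6) give
$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le2^{-n(H_Q(X)-t-o(1))}+2^{-n(H_Q(Y)-t-o(1))}.$$
In part 1 the second term is absent, because $g$ is deterministic. Since $R_X,R_Y\le H_Q(X,Y)$, we have $t\le\min\{R_X,R_Y\}$. The ratio is thus at most $2^{-n(\epsilon-o(1))}$ in both parts. By Chebyshev's inequality, $Z\ge\mathbb EZ/2$ with the stated probability. Substituting (6) into (5) completes the proof. ∎

### 6.3 Proof of Theorem 1

Take the SD ensembles of rates $R_X$ and $R_Y$ with
$$\mathcal B_X=\{Q_X:\ H(Q_X)\ge R_X+\epsilon,\ s_A(Q_X)\ge1/3\},$$
and with $\mathcal B_Y$ defined in the same way. If the sums in (2) are all empty, the error inequality is trivial. Otherwise, apply Lemma 2 to the largest term of (2), interchanging $X$ and $Y$ if that term involves $e_2$. There are only polynomially many terms, so the error inequality follows.

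The SD bin of $\boldsymbol x$ fails to be $(R_X+\epsilon)$-short exactly when its type satisfies $H(Q_X)\ge R_X+\epsilon$ and $s_A(Q_X)<1/3$. Such a type class is exponentially large. By Hoeffding's inequality, except with doubly exponentially small probability, $f$ gives $R_X$-short bins to at most $2/5$ of every such class. The same holds for $g$.

Consider a joint type class on which the SD ensembles have an excess code-length event. The uniform distribution on this class has uniform marginals. Hence $(f,g)$ has an excess code-length event, at thresholds $(R_X,R_Y)$, on a fraction at least $1-\frac25-\frac25=\frac15$ of the class. Summing over these classes gives the remaining inequality. ∎

### 6.4 Proof of Lemma 3

If $\beta_n\le\epsilon$, then (4) always holds, since every orbit has between 1 and $m!\le2^{n\beta_n}$ elements. We therefore assume that $\beta_n>\epsilon$, so that $k<(\log n)/\epsilon$. Put
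$$r=H(Q)-\beta_n\ge0,\qquad\gamma=\epsilon/4,\qquad\boldsymbol W=\sigma\boldsymbol X,$$
and let $W_1,\dots,W_m$ be the blocks of $\boldsymbol W$. For $J\subseteq\{1,\dots,m\}$, let $K_J$ be the set of coordinates that $\sigma$ moves into the blocks indexed by $J$. Let $\mathcal C_J$ be the set of codewords that agree with $\boldsymbol X$ outside $K_J$.

*Step 1: few codewords agree with $\boldsymbol X$ outside $K_J$.* Let $F_J$ be the event $|\mathcal C_J|>2^{k|J|r+n\gamma}$. Choose $c\in(0,1/4)$ with $\tau(\sqrt c)<\gamma$. We claim that, for large $n$,
$$\Pr\{F_J\}\le2^{-cn}\quad\text{for every }J. \tag{7}$$

Put $t=|J|/m$. The set $K=K_J$ is uniform among sets of size $tn$ and is independent of $\boldsymbol X$. Suppose that (7) fails, and let $(\tilde{\boldsymbol X},\tilde K)$ have the law of $(\boldsymbol X,K)$ conditioned on $F_J$. This event is determined by $(K,\boldsymbol X_{K^c})$, and given these variables $\boldsymbol X$ is uniform on $\mathcal C_J$. Hence
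$$H(\tilde{\boldsymbol X}\,|\,\tilde K,\tilde{\boldsymbol X}_{\tilde K^c})\ge n(tr+\gamma). \tag{8}$$

Let $\lambda$ be the law of a set that contains each coordinate independently with probability $t$. The law of $K$ is pointwise at most $(n+1)\lambda$. By the chain rule for divergence, for large $n$,
$$\mathbb E\,D(P_{\tilde K|\tilde{\boldsymbol X}}\|\lambda)\le cn+\log(n+1)\le2cn .$$
Apply Marton's inequality for each value of $\tilde{\boldsymbol X}$, and then Jensen's inequality. This gives a set $K'\sim\lambda$, independent of $\tilde{\boldsymbol X}$, with $\mathbb E|K'\triangle\tilde K|\le n\sqrt c$. Consequently,
$$\begin{aligned}
H(\tilde{\boldsymbol X}|\tilde K,\tilde{\boldsymbol X}_{\tilde K^c})
&\le H(K',\tilde{\boldsymbol X}_{K'^c}|\tilde K,\tilde{\boldsymbol X}_{\tilde K^c})+H(\tilde{\boldsymbol X}|K',\tilde{\boldsymbol X}_{K'^c})\\
&\le n\tau(\sqrt c)+tH(\tilde{\boldsymbol X}).
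\end{aligned}$$
The first term is bounded by describing $K'\triangle\tilde K$ and the symbols on it. For the second, the chain rule and the independence of $K'$ give
$$H(\tilde{\boldsymbol X}_{K'^c}|K')\ge\sum_i\Pr\{i\notin K'\}\,H(\tilde X_i|\tilde X_1,\dots,\tilde X_{i-1})=(1-t)H(\tilde{\boldsymbol X}).$$
Since $H(\tilde{\boldsymbol X})\le\log|\mathcal C|\le nr$, this contradicts (8) and proves (7).

There are $2^m=2^{o(n)}$ sets $J$. Thus, with probability $1-o(1)$, none of the events $F_J$ occurs.

*Step 2: the probability that such a codeword enters the orbit.* For blocks $a,b$ of positive $Q^k$-probability, define
$$\phi(a,b)=\frac{2^{-k\hat H(b|a)}}{Q^k(b)},\qquad S_j=Q^k(W_j)\sum_{i\ne j}\phi(W_j,W_i).$$
Let $N_J$ be the number of $\boldsymbol x'\in\mathcal C$ such that $\sigma\boldsymbol x'$ lies in $\mathcal O(\boldsymbol W)$ and differs from $\boldsymbol W$ in exactly the blocks indexed by $J$. Then
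$$|\sigma\mathcal C\cap\mathcal O(\boldsymbol W)|=\sum_JN_J,$$
and every codeword counted by $N_J$ lies in $\mathcal C_J$.

Condition on $(\boldsymbol X,\boldsymbol W,K_J)$. The restriction of $\sigma$ to $K_J$ is uniform among the bijections that carry $\boldsymbol X_{K_J}$ to $W_J=(W_j)_{j\in J}$. For a fixed $\boldsymbol x'\in\mathcal C_J$, the string $(\sigma\boldsymbol x')_J$ is therefore uniform on a conditional type class given $W_J$. The probability that it equals a given string $w'_J$ is at most
$$(n+1)^{q^2}\,2^{-k|J|\hat H(w'_J|W_J)}\le(n+1)^{q^2}\prod_{j\in J}2^{-k\hat H(w'_j|W_j)},$$
by concavity of conditional entropy.

If $\boldsymbol x'$ is counted by $N_J$, then $w'_J$ is a rearrangement of the blocks of $W_J$, so
$$\prod_{j\in J}Q^k(w'_j)=\prod_{j\in J}Q^k(W_j).$$
Moreover, each $w'_j$ equals some $W_i$ with $i\ne j$. Summing over these strings and over $\boldsymbol x'$ gives
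$$\mathbb E[N_J\,|\,\boldsymbol X,\boldsymbol W,K_J]\le(n+1)^{q^2}\,|\mathcal C_J|\prod_{j\in J}S_j . \tag{9}$$

*Step 3: bounding the products.* Let $\Lambda=\sum_{j=1}^m[\log S_j+kr]_+$. Since $kr=kH(Q)-\log m$,
$$[\log S_j+kr]_+\le\big|\log Q^k(W_j)+kH(Q)\big|+\log\Big(1+\frac1m\sum_{i\ne j}\phi(W_j,W_i)\Big).$$
The vector $\boldsymbol W$ is uniform on $\mathcal T(Q)$. Any two of its blocks are sampled without replacement, so their joint law is pointwise at most $(1-2k/n)^{-2k}Q^{2k}$. This is at most $2Q^{2k}$ for large $n$.

The first term on the right therefore has mean $O(\sqrt k)$, because the variance of $\log Q(X)$ is bounded on the simplex. For the second term,
$$\mathbb E\,\phi(W_j,W_i)\le2\max_a\sum_b2^{-k\hat H(b|a)}\le2(k+1)^{q^2},$$
so its mean is $O(\log k)$ by Jensen's inequality. Thus $\mathbb E\Lambda=O(m\sqrt k)=o(n)$, and $\Lambda\le n\gamma$ with probability $1-o(1)$.

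The event $F_J^c\cap\{\Lambda\le n\gamma\}$ is determined by $(\boldsymbol X,\boldsymbol W,K_J)$. On this event, the right side of (9) is at most $(n+1)^{q^2}2^{2n\gamma}$. Hence
$$\mathbb E\Big[\mathbf 1\{\Lambda\le n\gamma\text{ and no }F_J\text{ occurs}\}\sum_JN_J\Big]\le2^m(n+1)^{q^2}2^{2n\gamma}.$$
Markov's inequality now gives the first inequality in (4) with probability $1-o(1)$.

Finally, let $\nu_j$ be the number of blocks equal to $W_j$. Each equal block $W_i$ with $i\ne j$ contributes 1 to $S_j$. Hence $\nu_j\le1+S_j\le2\max\{1,S_j\}$. As $r\ge0$, the number of block permutations that fix $\boldsymbol W$ is at most $\prod_j\nu_j\le2^{m+\Lambda}$. When $\Lambda\le n\gamma$ and $n$ is large,
$$|\mathcal O(\boldsymbol W)|\ge(m/e)^m\,2^{-m-n\gamma}\ge2^{n(\beta_n-\epsilon)},$$
which is the second inequality in (4). ∎

### 6.5 Proof of Theorem 2, Part 1

For achievability, use the SD ensemble with
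$$\mathcal B=\{Q_X:\ H(Q_X)\ge R,\ D(Q_X\|P_X)\le E+n^{-1/2}\}. \tag{10}$$
Its excess code-length probability is at most $(n+1)^q2^{-nE-\sqrt n}$, so it meets level $E$. By the first sum in (2) and compactness, its error exponent is at least (3).

For the converse, let $A$ be an order-$k$ RBC that meets level $E$. By Lemma 1, it is locally flat at rate $R$.

Suppose first that $E>0$. Take $Q$ with $D(Q_X\|P_X)<E$ and $H_Q(X)>R$, and take joint types $Q^{(n)}\to Q$. Then
$$1-s_A(Q^{(n)}_X)\le\bar P_{\rm ecl}\big/\Pr\{\boldsymbol X\in\mathcal T(Q_X^{(n)})\}\to0 .$$
Part 1 of Lemma 2 bounds the error exponent by $D(Q\|P)+[R-H_Q(X|Y)]_+$. Every feasible point of (3) is a limit of such distributions, as one sees by mixing it with $P$ and using $H(X)>R$.

Suppose next that $E=0$. The type of $\boldsymbol X$ converges to $P_X$ in probability, and $\bar P_{\rm ecl}\to0$. Hence there are types $Q_X^{(n)}\to P_X$ with $s_A(Q_X^{(n)})\ge1/3$. They extend to joint types that converge to any prescribed $Q$ with $Q_X=P_X$. Lemma 2 applies as before. ∎

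### 6.6 Proof of Theorem 2, Part 2

By Markov's inequality, every ensemble contains a code whose two probabilities are both at most three times their averages. This code has at most $2^{n(R+o(1))}$ short bins, which proves the upper bound in (a). The countability statement follows from the monotonicity of $\mathbf E_{\rm opt}$.

It remains to construct the RBCs. Note that $k\to\infty$ and $\limsup\beta_n\le1/\kappa<R$. Bins of different kinds will be written in disjoint alphabets.

*Step 1: labels, and part (c).* Fix $\rho'\in(1/\kappa,R)$. Over a sufficiently large alphabet, choose a type class $\mathcal T_0$ of $k$-vectors with entropy at most $\rho'$ and size $2^{k(\rho'-o(1))}\ge m$. Write each $m$-element subset of $\mathcal T_0$ in some order, and call the resulting $n$-vectors *labels*. Their number is
$$\binom{|\mathcal T_0|}{m}\ge\Big(\frac{|\mathcal T_0|}{m}\Big)^m=2^{n(\rho'-\beta_n-o(1))}. \tag{11}$$
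Every label $\boldsymbol u_j$ has $\hat H(\boldsymbol u_j)\le\rho'$. Its blocks are distinct, and different labels have different sets of blocks. Therefore $\pi\boldsymbol u_j$ determines both $\pi$ and $j$.

For (c), take a code with threshold rate $\rho<R-1/\kappa$, where we may assume $\rho>0$. Choose $\rho'\in(\rho+1/\kappa,R)$. By (11), each short bin can have its own label. Given $\boldsymbol x$, draw $\pi$ uniformly. If $\pi^{-1}\boldsymbol x$ is in short bin $j$, output $\pi\boldsymbol u_j$. Otherwise, send $\boldsymbol x$ verbatim. This RBC has order $k$. On receiving $\pi\boldsymbol u_j$, the decoder runs the original decoder on bin $j$ and $\pi^{-1}\boldsymbol y$, and applies $\pi$ to the result. Neither averaged probability exceeds that of the original code, which proves (c).

*Step 2: one good bin for each type.* For (a) and (b), take any code sequence with threshold rate $\rho<R$ that meets level $E$. Denote its error and excess code-length probabilities by $P_{\rm err}^*$ and $P_{\rm ecl}^*$, and its error exponent by $E^*$. Increasing $\rho$ if necessary, assume that $\rho>1/\kappa$. Choose $\epsilon>0$ and $\delta\in(0,1/2)$ such that
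$$\rho'=\rho+4\epsilon\quad\text{satisfies}\quad\rho'+\tau(\delta)<R .$$
The number $\delta$ may be taken arbitrarily small.

Let $\mathcal B'$ consist of those types in (10) for which at least $3/4$ of the class lies in short bins of the given code. The other types in (10) have total probability at most $4P^*_{\rm ecl}$.

Let $\xi(\boldsymbol x)$ be the probability that $\boldsymbol X=\boldsymbol x$ and the given decoder errs. By Markov's inequality, at least half of each type class satisfies
$$\xi(\boldsymbol x)\le2P^*_{\rm err}/|\mathcal T(\boldsymbol x)| . \tag{12}$$
For $Q\in\mathcal B'$, at least a quarter of $\mathcal T(Q)$ thus satisfies (12) and lies in short bins. Hence a single short bin contains a set $\mathcal C_Q\subseteq\mathcal T(Q)$ whose members all satisfy (12), with
$$|\mathcal C_Q|=\big\lceil2^{-n\rho}|\mathcal T(Q)|/4\big\rceil .$$
Since $H(Q)>\rho>\beta_n$ for large $n$, Lemma 3 applies to $\mathcal C_Q$.

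*Step 3: covering the orbits.* Fix $Q\in\mathcal B'$. In Lemma 3, the vector $\boldsymbol W=\sigma\boldsymbol X$ is uniform on $\mathcal T(Q)$. Call an orbit $\mathcal O$ *good* if (4) has probability at least $1/4$ given $\boldsymbol W\in\mathcal O$. The good orbits contain at least $1/4$ of $\mathcal T(Q)$. Each of them has $|\mathcal O|\ge2^{n(\beta_n-\epsilon)}$ and satisfies
$$\frac{|\mathcal O|}{4|\mathcal T(Q)|}\le\Pr\{\boldsymbol W\in\mathcal O,\ |\sigma\mathcal C_Q\cap\mathcal O|\le2^{n\epsilon}\}\le\frac{2^{n\epsilon}}{|\mathcal C_Q|}\Pr\{\sigma\mathcal C_Q\cap\mathcal O\ne\emptyset\}.$$
Therefore $\sigma\mathcal C_Q$ meets $\mathcal O$ with probability at least $2^{-n(\rho-\beta_n+2\epsilon)}/16$.

Draw $L=\lceil2^{n(\rho-\beta_n+3\epsilon)}\rceil$ independent permutations. All the corresponding copies of $\mathcal C_Q$ miss a given good orbit with probability at most $\exp(-2^{n\epsilon}/16)$. There are at most $q^n$ orbits, so we can fix $L$ copies that together meet every good orbit.

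Pool these copies over all $Q\in\mathcal B'$, and denote them by $\mathcal D_j=\sigma_j\mathcal C_{Q_j}$. There are at most $(n+1)^qL$ of them. By (11), each can be given its own label $\boldsymbol u_j$. The sets $\pi\mathcal D_j$ cover at least $1/4$ of every type class in $\mathcal B'$.

*Step 4: the RBC.* Identify $\mathcal X$ with the integers modulo $q$. For every $j$, every $\pi$, and every $\boldsymbol z\in\mathcal X^n$ of Hamming weight at most $n\delta$, form the vector of pairs $(\pi\boldsymbol u_j,\boldsymbol z)$. Regard it as a bin, and attach to it the list $\pi\mathcal D_j+\boldsymbol z$. This is well defined by Step 1. The bin is $R$-short, because its empirical entropy is at most $\rho'+\tau(\delta)$.

Define $A(\cdot|\boldsymbol x)$ as follows.

* If the type of $\boldsymbol x$ is not in $\mathcal B'$, send $\boldsymbol x$ verbatim.
* If its type is in $\mathcal B'$ and it belongs to some list, draw uniformly among the bins whose lists contain it.
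* Otherwise, call $\boldsymbol x$ a *leftover*. For (a), send it verbatim. For (b), bin it uniformly at rate $R$, as in an SD ensemble.

Applying a block permutation to a bin applies the same permutation to its list. Each of the three classes of source vectors is therefore invariant under block permutations, and $A$ satisfies (1). By blowing up, the leftovers form at most a fraction $2^{-n\delta^2}$ of each type class in $\mathcal B'$.

*Step 5: performance.* It suffices to analyze one decoder, since MAP decoding is at least as good. On receiving $(\pi\boldsymbol u_j,\boldsymbol z)$, run the original decoder on the bin containing $\mathcal C_{Q_j}$, with side information $(\pi\sigma_j)^{-1}\boldsymbol y$. If it returns $\hat{\boldsymbol c}$, output $\pi\sigma_j\hat{\boldsymbol c}+\boldsymbol z$.

Let $\boldsymbol x=\pi\sigma_j\boldsymbol c+\boldsymbol z$ with $\boldsymbol c\in\mathcal C_{Q_j}$. By positivity, $P(\boldsymbol x,\boldsymbol y)\le p_0^{-n\delta}P(\boldsymbol x-\boldsymbol z,\boldsymbol y)$. The source distribution is invariant under simultaneous permutations of the coordinates. Hence, when $\boldsymbol x$ is assigned this bin, its contribution to the error probability is at most
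$$p_0^{-n\delta}\,\xi(\boldsymbol c)\le\frac{2p_0^{-n\delta}P^*_{\rm err}}{|\mathcal T(\boldsymbol x-\boldsymbol z)|}.$$
The right side does not depend on $j$ or $\pi$. Summing it over all $\boldsymbol x$ and all admissible $\boldsymbol z$, we find that the listed vectors contribute at most
$$2(n+1)^q\,2^{n\tau(\delta)}p_0^{-n\delta}P^*_{\rm err}.$$
The exponent of this bound is at least $E^*-\Delta(\delta)$, where
$$\Delta(\delta)=\tau(\delta)+\delta\log(1/p_0)\to0\quad\text{as }\delta\to0 .$$

For (a), where $E=0$, all other vectors are decoded without error. The excess code-length probability is at most
$$4P^*_{\rm ecl}+(n+1)^q2^{-\sqrt n}+2^{-n\delta^2},$$
which tends to zero. Hence $\mathbf E_k(R,0)\ge E^*-\Delta(\delta)$. Letting $\delta\to0$ and taking the supremum over code sequences proves (a).

For (b), the leftovers receive short bins. The excess code-length probability is then at most $4P^*_{\rm ecl}+(n+1)^q2^{-nE-\sqrt n}$, so the RBC meets level $E$. Decode the leftovers by minimum empirical entropy. The conditional error bound behind (2) depends only on the joint type. Pairs whose first component is a leftover form at most a fraction $2^{-n\delta^2}$ of each joint type class. Their contribution therefore has exponent at least $\mathbf E_{\rm sd}(R,E)+\delta^2$. We conclude that
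$$\mathbf E_k(R,E)\ge\min\{E^*-\Delta(\delta),\ \mathbf E_{\rm sd}(R,E)+\delta^2\}.$$
Under the hypothesis of (b), the code sequence can be chosen with $E^*>\mathbf E_{\rm sd}(R,E)$. For sufficiently small $\delta$, the right side then exceeds $\mathbf E_{\rm sd}(R,E)$. ∎
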